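# Decision Trees with Few Inequalities per Rule: Trade-offs with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Souza, Cicalese, Laber and Molinaro showed that a data set can always be classified exactly by a threshold tree whose rules mention the fewest possible attributes and whose depth is nearly optimal. Each attribute contributes one or two inequalities to a rule, so their tree is within a factor 2 of optimal in the number of inequalities, which we call the *rule length*. We study how far this factor can be improved.

In the worst case it cannot be replaced by any smaller constant. Fix $r\ge3$ and consider instances with $n$ objects and optimal rule length $r$. For $0\le j\le r-3$, depth $\Theta(n^{1/(j+1)})$ is always sufficient and sometimes necessary for rule length $r+j$. At length $2r-2$, depth $O(\log n)$ suffices.

On average the factor can be improved. Every instance has a tree within a factor $1.28$ of the optimal average rule length and within a factor $O(\log n)$ of the optimal average depth. For a fixed number $d\ge4$ of attributes, the average depth needed to guarantee a factor $\rho$ is $\Theta(n)$ for $1\le\rho<7/6$, $\Theta(\sqrt n)$ for $7/6\le\rho<29/24$, and $\Theta(n^{1/3})$ for $29/24\le\rho<73/60$. The factors between $73/60\approx1.217$ and about $1.279$ remain open.

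## 1 Introduction

A decision tree explains a prediction by a rule, namely the conjunction of the conditions on the path to a leaf. Souza et al. [8] measure a rule by its *explanation size*, the number of attributes it mentions. They prove that this measure is compatible with small depth: on $n$ objects, some tree has optimal explanation size and depth at most twice the optimum plus $\log n$. This holds for both the worst-case and the average metrics.

Explanation size charges the same for an interval as for a single inequality. To see what this hides, let the class of an object be the parity of the smallest of three integer readings $x,y,z$. One tree raises a common threshold, a unit at a time, until some reading falls below it. Another locates the minimum by binary search. Their rules for the same object may be

$$
\begin{array}{ll}
\text{Scanning:} & 40\le x<41\ \text{ AND }\ y\ge40\ \text{ AND }\ z\ge40,\\
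\text{Binary search:} & 40\le x<41\ \text{ AND }\ 40\le y<44\ \text{ AND }\ 40\le z<48 .
\end{array}
$$

Both rules have explanation size 3, but the first has four inequalities and the second has six. Laber, Murtinho and Oliveira [5] proposed counting these non-redundant inequalities. We call their number the *rule length*.

Rule length lies between the explanation size and twice that size. Hence the shallow tree of [8] is a 2-approximation for rule length. The factor 2 might appear to come from its construction, which determines the exact value of every attribute it touches. We ask whether a more careful construction avoids it.

**Our contributions.** We work throughout with threshold trees that classify a finite set of objects exactly.

For the worst-case metrics we determine the whole trade-off, up to factors polynomial in the optimal rule length $r$ (Theorem 1). Optimal rules can force depth linear in $n$, already with two attributes and two classes. Allowing $j\le r-3$ extra inequalities lowers the required depth to $n^{1/(j+1)}$, and it becomes logarithmic only at length $2r-2$. In particular, a factor $2-\varepsilon$ can cost an exponential increase in depth.

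The average metrics behave differently. The required depth falls in steps, and we locate the first two steps exactly, at the factors $7/6$ and $29/24$ (Theorem 2). Polynomial depth is necessary for every factor below $73/60$. On the other hand, the factor $1.28$ is always compatible with an $O(\log n)$-approximation of the average depth (Theorem 3).

The polynomial lower bounds all come from one family of instances, a sparse version of the example above. The upper bounds come from an algorithm that rebalances a given tree.

## 2 Related work

**Short rules and small depth.** The closest work is [8]. Besides the upper bound above, it proves that explanation size and depth cannot always be optimized together. The loss in depth there is necessarily at most a logarithmic factor, whereas ours is polynomial in $n$.

Average rule length is the measure WAES of [5], where it is optimized heuristically for clustering, together with average depth. That paper gives an example in which a tree that is good for one measure is poor for the other. The same example also has a tree that is good for both. We know of no earlier polynomial trade-off for rule length, nor of a general guarantee with a factor below 2 for shallow trees.

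Piltaver et al. [6] give empirical evidence that depth matters for comprehensibility. Izza et al. [4] shorten the explanations of a fixed tree by dropping conditions that are not needed to imply its prediction. Here we drop only conditions implied by others on the same path, so a rule describes exactly the region of its leaf.

**Techniques.** The exponent $1/(j+1)$ is familiar from searching with a bounded number of overshoots, also known as egg dropping; see Bentley and Brown [1]. In our setting an overshoot turns an inequality into an interval. Examining candidates in random order, so that the running minimum changes only a harmonic number of times, is a classical idea that underlies Chan's optimization technique [3]. Appendix D uses the majority-path idea found in tree balancing and heavy-path decompositions [2, 7]. All our proofs are self-contained.

## 3 Model

We use the model of [8]. An instance has $n\ge2$ objects. Object $o$ has a real value $a(o)$ for each attribute $a$, a class, and a weight $w(o)\ge0$. We normalize the weights to sum to 1. Objects of different classes differ on some attribute.

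A tree is binary, with tests of the form "$a(o)<\theta$?". It *solves* the instance if each leaf is reached by objects of at most one class. Logarithms are in base 2 unless indicated, and $H_d=1+\frac12+\dots+\frac1d$.

**Rule length.** A node $\nu$ has an *upper bound* on $a$ if the path to $\nu$ contains an outcome $a<\theta$. It has a *lower bound* on $a$ if the path contains an outcome $a\ge\theta$. Formally, a *bound* is a pair (attribute, direction). The *rule* of $\nu$ consists of the tightest inequality for each of its bounds.

An attribute in the rule is *one-sided* if it has one bound and *two-sided* if it has both. If the rule has $h$ attributes, $q$ of them two-sided, then

$$\mathrm{expl}(\nu)=h,\qquad \mathrm{len}(\nu)=h+q .$$

We write $\mathrm{len}_T(o)$ and $\mathrm{depth}_T(o)$ for the values at the leaf of $T$ reached by $o$. The metric $\mathrm{len}_{wc}(T)$ is the maximum rule length of a leaf, and $\mathrm{len}_{avg}(T)=\sum_o w(o)\,\mathrm{len}_T(o)$. The two depth metrics are defined in the same way. A star denotes the optimum over all trees that solve the instance.

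For both kinds of metric, $\mathrm{len}^*\le\mathrm{depth}^*$. With $d$ attributes, binary search on each of them gives $\mathrm{depth}^*_{wc}\le d\lceil\log n\rceil$.

## 4 Trade-off between depth and rule length

All trees in this section solve the instance under consideration.

**Theorem 1 (Worst-case metrics).** *Let $r\ge3$ and $0\le j\le r-3$ be integers.*

1. *For every $n\ge(4r^3)^{j+1}$ there is a two-class instance with at most $n$ objects, $r-1$ attributes, $\mathrm{len}^*_{wc}=r$ and $\mathrm{depth}^*_{wc}\le r\lceil\log n\rceil$, on which*
$$\mathrm{len}_{wc}(T)\le r+j\quad\Longrightarrow\quad \mathrm{depth}_{wc}(T)\ge \frac{n^{1/(j+1)}}{4r^3}.$$
2. *Every instance with $n$ objects and $\mathrm{len}^*_{wc}=r$ has a tree with $\mathrm{len}_{wc}\le r+j$ and $\mathrm{depth}_{wc}=O(r^2n^{1/(j+1)})$.*
3. *Every such instance also has a tree with $\mathrm{len}_{wc}\le2r-2$ and $\mathrm{depth}_{wc}=O(r^2+r\log n)$.*

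**Remark 1.** Fix $\varepsilon\in(0,1]$ and take $r=\lceil3/\varepsilon\rceil$, so that $(2-\varepsilon)r\le2r-3$. Item 1 gives instances of optimal depth $O(\log n)$ on which every $(2-\varepsilon)$-approximation of the rule length has depth $\Omega(n^{1/(r-2)})$. Thus the factor 2 implied by [8] is optimal, even if the depth may be any polynomial in $\mathrm{depth}^*_{wc}$ and $\log n$.

We turn to the average metrics. Let $\Delta_d(n,\rho)$ be the least $\Delta$ such that every instance with at most $n$ objects and at most $d$ attributes has a tree with $\mathrm{len}_{avg}\le\rho\,\mathrm{len}^*_{avg}$ and $\mathrm{depth}_{avg}\le\Delta$. Let $\omega=0.2784\ldots$ be the solution of $\ln(1/\omega)=1+\omega$.

**Theorem 2 (Average metrics).** *For fixed $d\ge4$ and fixed $\rho$,*

$$
\Delta_d(n,\rho)=
\begin{cases}
\Theta(n) & \text{if } 1\le\rho<7/6,\\
\Theta(n^{1/2}) & \text{if } 7/6\le\rho<29/24,\\
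\Theta(n^{1/3}) & \text{if } 29/24\le\rho<73/60,\\
\Theta(\log n) & \text{if } \rho\ge1+\omega .
\end{cases}
$$

*The lower bounds hold with two classes.*

The last case has a counterpart that does not depend on the number of attributes.

**Theorem 3.** *For every instance and every $\delta\in(0,1]$ there is a tree $T$ with*

$$\mathrm{len}_{avg}(T)\le(1+\omega+\delta)\,\mathrm{len}^*_{avg},\qquad \mathrm{depth}_{avg}(T)\le O\!\left(\frac{\log n}{\delta}\right)\mathrm{depth}^*_{avg}.$$

Taking $\delta=0.001$ gives the factor $1.28$. Theorems 1 and 2 are proved in Appendix C, and Theorem 3 in Appendix D.

### 4.1 Lower bound

The instance $I(d,k,L)$ has $d\ge2$ attributes and integer parameters $1\le k\le d-1$ and $L\ge2$. Put $m=2L^k$.

For $0\le i\le k$, divide $[0,m)$ into $L^i$ equal half-open intervals, the *blocks of level $i$*. All their endpoints are even integers. Let $\beta_i(t)$ be the right endpoint of the level-$i$ block containing $t$.

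There is one *main object* $o=(\pi,t)$ for each sequence $\pi=(\pi_1,\dots,\pi_{k+1})$ of distinct attributes and each even integer $t\in[0,m)$. Its values are

$$\pi_i(o)=\beta_i(t)-\frac{i}{k+1}\quad(1\le i\le k),\qquad \pi_{k+1}(o)=t,$$

and $m$ on all remaining attributes. Its smallest value is $t$, and all its other values exceed $t+1$.

Each main object has $d+1$ *guards*. One is obtained by raising $\pi_{k+1}$ to $t+1$. Each of the others is obtained by lowering a single attribute to $-1$.

The class of an object is the parity of its smallest value. So main objects have class 0 and guards have class 1. The weight is spread uniformly over the main objects.

**Theorem 4.** *The instance $I(d,k,L)$ has at most $(2d^3L)^k$ objects, and $\mathrm{len}^*_{wc}=\mathrm{len}^*_{avg}=d+1$. Every tree $T$ that solves it has the following properties.*

1. *If $\mathrm{depth}_{wc}(T)<L$, then $\mathrm{len}_{wc}(T)\ge d+k+1$.*
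2. *If $k=d-1$, then*
$$\mathrm{len}_{avg}(T)\ge d+H_d-(H_d-1)\sqrt{2\,\mathrm{depth}_{avg}(T)/L}.$$

The proof is in Appendix A. The idea is that a shallow tree cannot place a threshold inside each of $L$ blocks, so it must step over one. The attribute on which it does so may have its value at the very top of that block. This attribute then becomes two-sided, while the search for the minimum starts again inside the block. In the worst case this happens at every level. For a random $\pi$ it happens with probability about $1/d$ at the first level, $1/(d-1)$ at the second, and so on.

**Remark 2.** Zero weights are not essential if repeated objects are allowed. Take $K$ copies of every main object and weight all objects equally. The guards then have total weight at most $(d+1)/K$, and $\mathrm{len}^*_{avg}\le d+1$ still holds. Both averages of any tree are at least $1-(d+1)/K$ times their former values. With $K$ a large constant depending on $\rho$, the lower bounds of Theorem 2 therefore hold for uniform weights.

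## 5 A rebalancing algorithm

Algorithm Balance receives a tree $T$ and an integer $L\ge2$. It returns a tree $T'$ that *refines* $T$, meaning that objects sharing a leaf of $T'$ also share a leaf of $T$. In particular, $T'$ solves the instance if $T$ does.

We describe $T'$ by the tests it applies to an object $o$. Throughout, $S$ is the set of objects consistent with all answers so far. If all objects of $S$ agree on a test, we use the answer and omit the test from $T'$. Hence every leaf of $T'$ is reached by an object.

The algorithm works in phases. At the start of a phase it holds a node $\nu$ of $T$ with two properties:

- all objects of $S$ reach $\nu$;
- all objects of $S$ have the same value on each attribute that is two-sided at $\nu$.

The *default path* $u_0=\nu,u_1,\dots,u_M$ is defined as follows. At a test of an attribute that is two-sided at $\nu$, follow the known outcome. At a test of an attribute that is one-sided at $\nu$, follow the edge whose direction matches the existing bound. Stop on reaching a leaf, or a node testing an attribute absent from the rule of $\nu$. No new bound appears along this path.

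For a one-sided attribute $a$, let $\tau_a(o)$ be the least $i<M$ such that $u_i$ tests $a$ and $o$ violates the condition on the edge $u_iu_{i+1}$. Set $\tau_a(o)=M$ if there is no such $i$. Let $\tau(o)$ be the minimum of $M$ and all the $\tau_a(o)$. Then $o$ follows the default path up to $u_{\tau(o)}$, and leaves it there if $\tau(o)<M$.

For $s\le M$, the question "$\tau_a(o)<s$?" takes at most one test. If $a$ has a lower bound, it asks whether $a(o)$ is below the largest threshold on $a$ among $u_0,\dots,u_{s-1}$. The case of an upper bound is symmetric. **A negative answer creates no new bound.**

**Algorithm 1** Balance$(T,L)$

1. Give each attribute an independent uniform *priority* in $[0,1]$, shared by all objects. Let $\nu$ be the root.
2. *(Phase.)* Form the default path from $\nu$. Set the window to the positions $[0,M)$.
3. *(Round.)* Split the window into at most $2L$ consecutive pieces. Each piece is either a single position or contains $\tau(o')$ for at most $|S|/L$ objects $o'\in S$.
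4. Visit the pieces from left to right. At piece $[s',s)$, ask "$\tau_a(o)<s$?" for the one-sided attributes $a$, in increasing order of priority. Stop at the first positive answer, and say that its attribute is *opened*.
5. Continue according to the outcome:
   - If an attribute was opened at a piece with several positions, make that piece the window and go to Line 3.
   - If $a$ was opened at a single position $i$, find $a(o)$ by binary search among its values in $S$. Move $\nu$ to the child of $u_i$ off the default path and go to Line 2.
   - If nothing was opened, then $o$ reaches $u_M$. Stop if $u_M$ is a leaf. Otherwise apply its test, move $\nu$ to the resulting child, and go to Line 2.

**Theorem 5.** *Let $T$ be any tree, not necessarily solving the instance. The output $T'$ of Balance refines $T$. Fix an object $o$ whose rule in $T$ has $h$ attributes, $q$ of them two-sided. Let $X$ be the number of bounds that $o$ has in $T'$ but not in $T$. For every choice of distinct priorities:*

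1. $\mathrm{depth}_{T'}(o)=O\big(Lh(h+\log_Ln)\big)$.
2. *$X\le\min\{\log_Ln,\ h-q\}$, and $X=0$ if $q=0$.*

*For random priorities:*

3. *If $q\ge1$, then $\mathbb E X\le q\ln(h/q)\le\omega(h+q)$.*
4. *If $L^2>n$, then $\mathbb EX\le\frac16(h+q)$. If $L^3>n$, then $\mathbb EX\le\frac5{24}(h+q)$.*

The proof is in Appendix B.

## 6 Conclusion

The compatibility of short rules and small depth found in [8] depends on counting an interval as one condition. When its two ends are counted separately, the resulting factor 2 is optimal in the worst case. On average, the least factor compatible with subpolynomial depth, for a fixed number $d\ge4$ of attributes, lies between $73/60$ and $1+\omega$. We have not determined this constant, nor the required depth for factors in that interval.

# Appendix

## A Proof of Theorem 4

There are at most $d^{k+1}L^k$ main objects. The total number of objects is therefore at most $(d+2)d^{k+1}L^k\le(2d^3L)^k$.

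**Lemma 1.** *In any tree solving the instance, the leaf of a main object $(\pi,t)$ has a lower bound on every attribute and an upper bound on $\pi_{k+1}$. Moreover, $\mathrm{len}^*_{wc}=\mathrm{len}^*_{avg}=d+1$.*

*Proof.* Without a lower bound on $a$, the guard with $a=-1$ would reach the same leaf. Without an upper bound on $\pi_{k+1}$, so would the guard with $\pi_{k+1}=t+1$. Guards have the other class, so neither is possible. Both optima are thus at least $d+1$.

For the reverse inequality, consider the following tree. For $s=-1,0,\dots,m-1$ in turn, it tests $a<s+1$ for each attribute $a$. At the first positive answer it outputs the parity of $s$. The smallest value of every object is an integer in this range, so the tree is correct. Each rule has at most $d$ lower bounds and one upper bound. ∎

Fix a tree $T$ solving the instance. For $0\le i\le k$, a *family of level $i$* consists of all main objects with prescribed $\pi_1,\dots,\pi_i$ and with $t$ in a prescribed block of level $i$. Its objects share their values on $\pi_1,\dots,\pi_i$. Call the other $d-i$ attributes *free*.

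**Lemma 2.** *Let $F$ be a family of level $i<k$. The $L$ blocks of level $i+1$ inside its block can be labelled good or bad so that the following hold.*

1. *For each good block $B$ there is a free attribute $a_B$ such that every object of $F$ with $t\in B$ and $\pi_{i+1}=a_B$ has an upper bound on $\pi_{i+1}$.*
2. *If there are $b$ bad blocks, they can be numbered $1,\dots,b$ so that every object of $F$ with $t$ in the $s$-th of them has depth at least $s$.*

*Proof.* Let $P$ be the root-to-leaf path that answers tests on $\pi_1,\dots,\pi_i$ according to their common values in $F$, and answers "$\ge$" to every test on a free attribute.

Take one of the blocks, $B=[\alpha,\beta)$. Let $u_B$ be the first node of $P$ that tests a free attribute with a threshold $\theta>\alpha$. All values of an object of $F$ with $t\in B$ are at least $\alpha$, so the object follows $P$ up to $u_B$. The node $u_B$ exists, since otherwise the object would follow all of $P$ and have no upper bound on the free attribute $\pi_{k+1}$, contrary to Lemma 1.

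Call $B$ good if $\theta\ge\beta$, and let $a_B$ be the attribute tested at $u_B$. If $\pi_{i+1}=a_B$, then $a_B(o)<\beta\le\theta$, so the object receives an upper bound at $u_B$. This proves Item 1.

If $B$ is bad, the threshold of $u_B$ lies strictly inside $B$. Distinct bad blocks therefore give distinct internal nodes of $P$. Numbering them in their order along $P$ proves Item 2. ∎

**Worst-case metrics.** Suppose $\mathrm{depth}_{wc}(T)<L$. By Item 2 of Lemma 2, every family of level below $k$ has a good block. Start from the family of level 0. Given the current family of level $i<k$, choose a good block $B$ and pass to the subfamily with $t\in B$ and $\pi_{i+1}=a_B$.

Any object of the final family has upper bounds on $\pi_1,\dots,\pi_k$. Lemma 1 supplies $d+1$ further bounds. Its rule length is thus at least $d+k+1$.

**Average metrics.** Let $k=d-1$ and draw a uniformly random main object. Fix $i<k$, and let $b$ be the number of bad blocks of the object's level-$i$ family. Conditional on that family, its level-$(i+1)$ block and $\pi_{i+1}$ are independent, and uniform over $L$ and $d-i$ choices respectively.

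By Item 2 of Lemma 2 and Jensen's inequality,

$$\mathrm{depth}_{avg}(T)\ \ge\ \mathbb E\,\frac{b(b+1)}{2L}\ \ge\ \frac L2\Big(\mathbb E\,\frac bL\Big)^2 .$$

Hence $\mathbb E[b/L]\le\lambda$, where $\lambda=\sqrt{2\,\mathrm{depth}_{avg}(T)/L}$. By Item 1 of Lemma 2, the object has an upper bound on $\pi_{i+1}$ with probability at least $(1-\lambda)/(d-i)$. Adding the bounds from Lemma 1,

$$\mathrm{len}_{avg}(T)\ \ge\ d+1+(1-\lambda)\sum_{i=0}^{d-2}\frac1{d-i}\ =\ d+H_d-(H_d-1)\lambda .\qquad∎$$

## B Proof of Theorem 5

### B.1 Correctness and Items 1 and 2

The pieces in Line 3 exist. Starting from the left, take the longest interval, possibly empty, that accounts for at most $|S|/L$ objects. Take the next position as a piece by itself, and repeat. Each complete pair of pieces accounts for more than $|S|/L$ objects. So there are fewer than $L$ pairs, followed by at most one more piece.

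Suppose $a$ is opened at the piece $[s',s)$. Every object still in $S$ has $\tau<s$. It also has $\tau\ge s'$: either all attributes answered negatively at the previous piece, or $s'$ is the left end of the window and the inequality holds by induction on the rounds. There are two cases.

- The piece has several positions. Then $|S|$ has decreased by a factor of at least $L$, and we call the round *shrinking*. Since $o$ stays in $S$, the entire run has at most $\log_Ln$ shrinking rounds.
- The piece is a single position $i$. Then $\tau=\tau_a=i$, so $u_i$ tests $a$ and all objects of $S$ leave the default path there. The attribute $a$ becomes two-sided in $T$, and we call it the *winner* of the phase. The binary search restores the second invariant.

A round opens nothing only if it is the first of its phase and $\tau(o)=M$. The invariants are then preserved as well. Hence $T'$ refines $T$.

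Every phase but the last increases $\mathrm{len}(\nu)$ by one, so there are at most $h+q+1$ phases. Each has one round that is not shrinking. A round uses at most $2Lh$ tests. The binary searches use at most $q\lceil\log n\rceil$ tests, and new attributes account for at most $h$ more. Thus

$$\mathrm{depth}_{T'}(o)\le2Lh\,(h+q+1+\log_Ln)+q\lceil\log n\rceil+h .$$

Since $q\le h$ and $\log n\le L\log_Ln$, Item 1 follows.

The algorithm tests only attributes in the rule of $o$ in $T$. The $q$ two-sided ones are exactly the winners. Call the other $c=h-q$ attributes *decoys*. A decoy that is never opened receives only the bound it has in $T$. So $X$ is at most the number of opened decoys. A decoy can be opened only in a shrinking round, and only in a phase that has a winner. This proves Item 2.

### B.2 Proof of Item 3

The nodes $\nu$, the default paths and the numbers $\tau_a(o)$ are determined by $T$ and $o$. They do not depend on the priorities.

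For each of the $q$ phases with a winner, form a list as follows. Put the winner first. Then put the decoys that are one-sided at $\nu$ and have $\tau_a(o)<M$, in increasing order of $\tau_a(o)$. Then put all other decoys, in a fixed order.

An entry is a *record* if its priority is smaller than that of every earlier entry in its list. If a decoy is opened at a piece, every earlier entry of that phase's list would also answer positively at that piece. The decoy was asked before them, so it is a record. Therefore $X\le Y$, where $Y$ counts the decoys that are records in at least one list.

Exactly $q+Y$ attributes are records in some list. Fix $y\in(0,1]$. In expectation, $yh$ of the $h$ attributes have priority below $y$. In a single list, the expected number of records with priority at least $y$ is at most

$$\sum_{i\ge1}\int_y^1(1-z)^{i-1}\,dz=\int_y^1\frac{dz}z=\ln\frac1y .$$

Hence $q+\mathbb EY\le yh+q\ln(1/y)$. Choosing $y=q/h$ gives $\mathbb EY\le q\ln(h/q)$.

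Finally, $\ln(\omega u)\le\omega u-1$ and $\ln(1/\omega)=1+\omega$ together give $\ln u\le\omega(u+1)$ for all $u>0$. Taking $u=h/q$ completes the proof of Item 3.

### B.3 Proof of Item 4

We may assume $q,c\ge1$, since otherwise $X=0$. A decoy counted by $Y$ has smaller priority than some winner. So $Y=0$ if the winners have the $q$ smallest priorities among the $h$ attributes. Likewise, $Y\le1$ if the winners are all among the $q+1$ smallest. Thus

$$\Pr(Y=0)\ge\binom hq^{-1},\qquad \Pr(Y\le1)\ge(q+1)\binom hq^{-1}. \tag{1}$$

**The case $L^2>n$.** Item 2 gives $X\le1$, so $\mathbb EX\le1-\binom hq^{-1}$. The claim is immediate if $h+q=2q+c\ge6$. The remaining pairs $(q,c)$ are $(1,1)$, $(1,2)$, $(1,3)$ and $(2,1)$. For these the bound equals $\frac12,\frac23,\frac34,\frac23$, while $(h+q)/6$ equals $\frac12,\frac23,\frac56,\frac56$.

**The case $L^3>n$.** Now $X\le\min\{Y,2\}$, and the claim is immediate if $2q+c\ge10$. Let $\mu(q,c)$ be the maximum of $\mathbb E\min\{Y,2\}$ over all orders of the decoys in the $q$ lists. We use three estimates.

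First, $\mathbb E\min\{Y,2\}=2-\Pr(Y=0)-\Pr(Y\le1)$, so (1) gives

$$\mu(q,c)\le2-(q+2)\binom{q+c}q^{-1}. \tag{2}$$

Second, in a single list the events "entry $i$ is a record" are independent and have probabilities $1/i$. For $q=1$ this gives $\Pr(Y=0)=1/(c+1)$ and $\Pr(Y=1)=H_c/(c+1)$. Hence

$$\mu(1,c)=2-\frac{2+H_c}{c+1}. \tag{3}$$

Third, let $q=2$ and $c\ge2$, and condition on which attribute has the smallest priority. If it is a winner, its list contributes no decoy, and the conditional expectation is $\mu(1,c)$. If it is a decoy $a$, then $a$ contributes 1 to $Y$. The conditional probability that another decoy contributes is then

- at most $1-\binom{c+1}2^{-1}$ in all cases, by the argument for (1);
- at most $1-1/c$ if $a$ is the first decoy of one list, since only the other list can contribute;
- zero if $a$ is the first decoy of both lists.

As $2(1-1/c)\ge1$, the sum of these bounds over $a$ is largest when the two lists have different first decoys. Therefore

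$$(c+2)\,\mu(2,c)\le2\mu(1,c)+c+2\Big(1-\frac1c\Big)+(c-2)\Big(1-\frac2{c(c+1)}\Big). \tag{4}$$

The following table covers all pairs with $2q+c\le9$.

| $(q,c)$ | Bound on $\mu(q,c)$ | Source | $5(2q+c)/24$ |
|---|---|---|---|
| $(1,1)$ | $1/2$ | (3) | $15/24$ |
| $(1,2)$ | $5/6$ | (3) | $20/24$ |
| $(1,3)$ | $25/24$ | (3) | $25/24$ |
| $(1,4)$ | $71/60$ | (3) | $30/24$ |
| $(1,5),(1,6),(1,7)$ | $1.43$ | (3) | $\ge35/24$ |
| $(2,1),(3,1),(4,1)$ | $1$ | $Y\le c$ | $\ge25/24$ |
| $(2,2)$ | $7/6$ | (4) | $30/24$ |
| $(2,3)$ | $29/20$ | (4) | $35/24$ |
| $(2,4)$ | $29/18$ | (4) | $40/24$ |
| $(2,5)$ | $38/21$ | (2) | $45/24$ |
| $(3,2)$ | $3/2$ | (2) | $40/24$ |
| $(3,3)$ | $7/4$ | (2) | $45/24$ |

In every row the bound is at most the last entry. This proves Item 4. ∎

## C Proofs of Theorems 1 and 2

### C.1 Worst-case metrics

For Item 1, use $I(d,k,L)$ with $d=r-1$, $k=j+1$ and $L=\lfloor n^{1/k}/(2r^3)\rfloor$. The hypotheses give $k\le d-1$ and $L\ge\max\{2,\ n^{1/k}/(4r^3)\}$. By Theorem 4, the instance has at most $n$ objects and $\mathrm{len}^*_{wc}=r$. A tree of depth below $L$ has a rule of length at least $d+k+1=r+j+1$. The bound on $\mathrm{depth}^*_{wc}$ was noted in Section 3.

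For Items 2 and 3, apply Balance to a tree with $\mathrm{len}_{wc}=r$. Every leaf of the output is reached by an object, so it suffices to bound length and depth for each object.

For Item 2 take $L=\lfloor n^{1/(j+1)}\rfloor+1$. Then $\log_Ln<j+1$, so the integer $X$ is at most $j$. The depth is $O(Lr(r+j+1))=O(r^2n^{1/(j+1)})$.

For Item 3 take $L=2$, which gives depth $O(r^2+r\log n)$. If $q=0$, the new rule has length at most $r$. If $q\ge1$, then $h\le r-1$, and the new rule has length at most $(h+q)+(h-q)\le2r-2$. ∎

### C.2 Average metrics

**Lower bounds.** Put $\rho_s=(s+H_s)/(s+1)$, so that

$$\rho_2=\frac76,\qquad\rho_3=\frac{29}{24},\qquad\rho_4=\frac{73}{60}.$$

Let $s\in\{2,3,4\}$ and $\rho=\rho_s-\varepsilon$ with $\varepsilon>0$. For large $n$, use $I(s,s-1,L)$ with $L=\lfloor n^{1/(s-1)}/(2s^3)\rfloor$. If $\mathrm{len}_{avg}(T)\le\rho\,(s+1)$, then Theorem 4 gives

$$(H_s-1)\sqrt{2\,\mathrm{depth}_{avg}(T)/L}\ \ge\ \varepsilon(s+1).$$

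Hence $\mathrm{depth}_{avg}(T)\ge\varepsilon^2L/2=\Omega(\varepsilon^2n^{1/(s-1)})$. This proves the first three lower bounds.

For the fourth, take one attribute with $n$ distinct values, alternating classes and uniform weights. Every object needs its own leaf, so the average depth is at least $\log n$.

**Upper bounds.** Let $T$ have optimal average rule length. Deleting the tests that do not split the objects reaching them creates no bounds, and leaves a tree of depth less than $n$. This settles the first case.

For the other three cases, apply Balance to $T$ with $L=\lfloor n^{1/2}\rfloor+1$, $L=\lfloor n^{1/3}\rfloor+1$ and $L=2$ respectively. By Theorem 5 and linearity of expectation, the expected value of $\mathrm{len}_{avg}(T')$ is at most $\frac76$, $\frac{29}{24}$ and $1+\omega$ times $\mathrm{len}^*_{avg}$. Some choice of priorities does at least as well as the expectation. For every choice, the depths are $O(d^2n^{1/2})$, $O(d^2n^{1/3})$ and $O(d^2+d\log n)$ respectively. ∎

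## D Proof of Theorem 3

The depth bound of Theorem 5 is quadratic in $h$. To avoid this, we use Balance only until the rule reaches length $g=\lceil2(\log n)/\delta\rceil$, and advance in longer steps afterwards. Let $T$ have optimal average rule length. Fix an object $o$ and put $\ell=\mathrm{len}_T(o)$.

**First stage.** Rule length increases by at most one along each edge. Truncate $T$ at the first nodes of rule length $g$, and apply Balance with $L=2$ to the truncated tree. In that tree, $o$ has rule length $\min\{\ell,g\}$.

By Theorem 5, this stage uses $O(g\ell)$ tests. In expectation it creates at most $\omega\ell$ bounds that $o$ does not have in $T$. If it ends at a leaf of $T$, we stop. Otherwise it ends at a node $\nu$ with $\mathrm{len}(\nu)=g\le\ell$ that all objects of $S$ reach.

**Second stage.** Repeat the following step until a leaf of $T$ is reached. The nodes reached by more than half of $S$ form a path through $\nu$. Let $u$ be the deepest of them that satisfies

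$$\mathrm{len}(u)\le(1+1/g)\,\mathrm{len}(\nu).$$

Check the inequalities in the rule of $u$ one at a time.

- At the first violated inequality, end the step and leave $\nu$ unchanged. Call the step a *failure*.
- If all inequalities hold, then $o$ reaches $u$. Stop if $u$ is a leaf. Otherwise apply its test and move $\nu$ to the resulting child.

All objects of $S$ continue to reach $\nu$, so the resulting tree $T'$ refines $T$.

**Depth.** A failure removes from $S$ every object that reaches $u$, so it halves $|S|$. By the choice of $u$, every other step except the last either halves $|S|$ or multiplies $\mathrm{len}(\nu)$ by more than $1+1/g$.

A step uses at most $\mathrm{len}(u)+1\le3\,\mathrm{len}(\nu)\le3\ell$ tests. At most $\log n$ steps halve $|S|$. Over the steps that multiply $\mathrm{len}(\nu)$, its values sum to at most

$$\ell\sum_{i\ge0}(1+1/g)^{-i}=(g+1)\ell .$$

Hence $\mathrm{depth}_{T'}(o)=O(g\ell)$ for every choice of priorities.

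**Rule length.** A step that is not a failure creates only bounds that $o$ has in $T$. In a failure, the satisfied inequalities create at most $\mathrm{len}(u)-\mathrm{len}(\nu)\le\ell/g$ bounds beyond those of $\nu$. The violated inequality creates at most one more. Since $\ell\ge g$, all failures together create at most $(2\ell/g)\log n\le\delta\ell$ new bounds. Therefore

$$\mathbb E\,\mathrm{len}_{T'}(o)\le(1+\omega+\delta)\,\ell .$$

Average over $o$ with the weights $w(o)$, and fix priorities that do at least as well as the expectation. The resulting tree satisfies $\mathrm{len}_{avg}(T')\le(1+\omega+\delta)\,\mathrm{len}^*_{avg}$ and

$$\mathrm{depth}_{avg}(T')\le O(g)\,\mathrm{len}^*_{avg}\le O\!\left(\frac{\log n}\delta\right)\mathrm{depth}^*_{avg}.\qquad∎$$
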